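# Minimum Age of Information for Multiple Sources over a Line of Finite-Buffer Servers without Backpressure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N\ge2$ identical Bernoulli($p$) sources whose updates cross $L$ servers in series. Each server holds at most $B$ packets and has geometric service times with a fixed parameter $q\in(0,1)$. Servers may discard, reorder, preempt and idle. They do not copy or code packets, and they learn nothing from downstream. Over all such disciplines, the minimum mean Age of Information (AoI) exceeds the transit time $L/q$ by
$$\Theta\big(\sqrt{NL}+N+N\ln L/B+1/p\big),$$
with constants that depend only on $q$. For bufferless servers we find the exact asymptotics. If $N,L\to\infty$ at any relative speed and $1/p=o(\sqrt{NL}+N\ln L)$, the minimum excess is
$$(1+o(1))\left(\frac{\sqrt{2(1-q)NL}}{q}+\frac{N\ln L}{2\ln\frac1{1-q}}\right).$$
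Both results are attained by non-preemptive servers that rest after each departure. In contrast, every bufferless discipline that never idles has excess $\Omega(N\sqrt L)$.

## 1 Introduction

The AoI of a source is the time since the generation of its freshest delivered update [2]. Akar and Doğan [1] computed its distribution for Bernoulli sources sharing one geometric server. They treated the Non-Preemptive Bufferless (NPB), Preemptive Bufferless (PB) and Non-Preemptive Single Buffer with Replacement (NPSBR) disciplines. After tuning the sampling rates, they found PB best in most of their examples and NPSBR best in the rest.

Their comparison raises a design question: which discipline keeps many sources freshest when memory is scarce, and what is a waiting room worth? In [1], one server represents the whole network. We take up the question for a network of $L$ such servers in series, and distinguish three classes of disciplines:

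- *General* disciplines, in which any node may use any information, including backpressure.
- *Feed-forward* disciplines, in which a node sees its own service completions and anything upstream, but nothing downstream. These include NPB, PB and NPSBR.
- *Non-idling* disciplines, in which a node that holds a packet always serves one. These also include NPB, PB and NPSBR.

The main contribution is the determination of the best feed-forward performance for identical sources and identical geometric servers. Theorem 2 gives the order of the minimum excess age for all $N\ge2$, $L$, $B$ and $p$. Theorem 3 gives its exact asymptotics for bufferless servers when $N,L\to\infty$ and sampling is not the bottleneck.

Theorem 4 draws the consequences. In the setting of Theorem 3 with $N=o(L/\ln^2L)$, unlimited buffers and backpressure together remove less than 6% of the bufferless optimum's excess. In the same regime, PB and NPB are worse than that optimum by a factor $\Omega(\sqrt N)$.

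Section 2 reviews earlier work, and Section 3 collects facts on tandem queues. Section 4 contains the model, the theorems and their proofs. Section 5 evaluates the asymptotic formula, and Section 6 concludes.

## 2 Related Work on AoI and Line Networks

For one hop, Yates and Kaul [3] analyze multi-source queues in continuous time, and [1] does so in discrete time. Kadota and Modiano [4] give a lower bound for all disciplines and a policy within a factor of four of it.

For several hops and one source, Yates [5] shows that preemptive memoryless servers contribute additively to the mean age. Bedewy, Sun and Shroff [6] prove that preemptive freshest-first service is optimal for a single flow with exponential service times. Fixed tandem disciplines are evaluated in [7] for bufferless servers and in [8] for first-come-first-served (FCFS) queues with unlimited buffers. These works do not optimize over disciplines when several sources compete for finite buffers.

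The closest work on losses is by Momčilović and Squillante [9], who obtain the throughput of long non-idling bufferless lines. Theorem 4(c) applies the coalescence mechanism behind their result to age. Vellambi, Torabkhani and Fekri [10] study finite-buffer lines with hop-by-hop feedback or network coding. Logarithmic memory requirements also arise for coded cascades [11].

Spacing packets at every hop is a classical idea in traffic shaping [12]. We also use the last-passage representation of tandem queues [13], [14] and Burke's property [15], [16]. To our knowledge, the optimal age laws below are new.

## 3 Tandem Queues and Last-Passage Times

We begin with notation. $\mathrm{Geo}(a)$ is the geometric law on $\{1,2,\dots\}$ with mean $1/a$. Set
$$\mu=1/q,\qquad \sigma=\sqrt{1-q}/q,\qquad \kappa=-\ln(1-q).$$
Positive constants $c,C$ depend only on $q$ and may change from line to line.

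Let $S_m$ be a sum of $m$ independent $\mathrm{Geo}(q)$ variables. A nonnegative variable $s$ with mean $\mu$ satisfies $Ee^{-\lambda(s-\mu)}\le e^{\lambda^2Es^2/2}$ for $\lambda\ge0$. Hence
$$P(S_m\le m\mu-x)\le e^{-cx^2/m},\qquad x\ge0. \tag{1}$$

Given independent $\mathrm{Geo}(q)$ weights $s_j(i)$, define
$$G(k,m)=\max\{G(k,m-1),G(k-1,m)\}+s_k(m),$$
with zero boundary values. This is the time needed by $k$ packets to cross $m$ FCFS queues. It is also the largest weight of a monotone lattice path in the $k\times m$ array.

We use two published results. For fixed $k$, the variable $(G(k,m)-m\mu)/(\sigma\sqrt m)$ converges in law to a limit $\Lambda_k$ as $m\to\infty$ [13]. This limit has the law of the largest eigenvalue of a $k\times k$ GUE matrix [14], so $\Lambda_k/\sqrt k\to2$ in probability.

**Lemma 1.**

(a) *If $k\le m$, then $EG(k,m)\ge m\mu+c\sqrt{(k-1)m}$.*

(b) *For each $\varepsilon\in(0,1)$ there are $c_\varepsilon,C_\varepsilon>0$ such that, whenever $k\ge C_\varepsilon$ and $m\ge C_\varepsilon k$,*
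$$P\big(G(k,m)<m\mu+(2-\varepsilon)\sigma\sqrt{km}\big)\le e^{-c_\varepsilon k}.$$

*Proof.* (a) The case $k=1$ is immediate. Otherwise, split the columns into $k-1$ consecutive blocks, each of length at least $m/(2(k-1))$. In block $j$, follow the heavier of rows $j$ and $j+1$. A block of length $b$ contributes $b\mu+\frac12E|S_b-S_b'|\ge b\mu+c\sqrt b$ in expectation, where $S'_b$ is an independent copy of $S_b$.

(b) Put $U=(G(k_0,m_0)-m_0\mu)/(\sigma\sqrt{k_0m_0})$. Comparison with one row gives $EU^-\le k_0^{-1/2}$. By the cited results, we can therefore fix $k_0$ so that $E\min(U,2)\ge2-\varepsilon/4$ for all large $m_0$. By (1), $\min(U,2)$ is sub-Gaussian uniformly in $m_0$.

Take $b=\lfloor k/k_0\rfloor$ and $m_0=\lfloor m/b\rfloor$. Concatenate optimal paths in $b$ disjoint diagonal blocks of size $k_0\times m_0$. By Hoeffding's inequality, outside an event of probability exponentially small in $b$,
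$$G(k,m)\ge(m-b)\mu+(2-\varepsilon/2)\sigma\sqrt{(k-k_0)(m-b)}.$$
This proves the claim when $C_\varepsilon$ is large. ∎

In an FCFS queue, suppose a packet with service time $s$ arrives $v$ instants after a packet with sojourn time $\tau$. Its sojourn time and the departure gap are
$$\tau'=(\tau-v)^++s,\qquad v'=(v-\tau)^++s. \tag{2}$$
The next lemma is a standard form of Burke's property [15], [16].

**Lemma 2.** *Let $0<\rho<q$ and $\alpha=(q-\rho)/(1-\rho)$. If $\tau,v,s$ are independent geometric variables with parameters $\alpha,\rho,q$, then $(\tau',v')$ has the law of $(\tau,v)$.*

*Proof.* Since $(1-\alpha)(1-\rho)=1-q$, the variable $\min(\tau,v)$ is $\mathrm{Geo}(q)$. It is independent of $\tau-v$ by memorylessness. Substituting it for $s$ in (2) returns $(\tau,v)$. ∎

## 4 Discrete-Time Queueing Analysis of the Minimum AoI

The line starts empty at instant 0. Node $i\in\{1,\dots,L\}$ has $B\in\{1,2,\dots,\infty\}$ places, including the service place. Thus $B=1$ is the bufferless case, and $B=2$ provides one waiting room.

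Let $\xi_i(t)$ be independent Bernoulli($q$) variables, independent of the sources. We call $t$ a *mark* of node $i$ if $\xi_i(t)=1$. Table 1 extends the event order of [1] to the line.

**Table 1.** Events at instant $t\ge1$.

| Event | Description |
|---|---|
| 1 | Every node that is serving a packet and has a mark at $t$ passes that packet on. Node $L$ passes it to the monitor. |
| 2 | Each source independently generates a packet with probability $p$. One generated packet, chosen uniformly, is offered to node 1. The others are lost. |
| 3 | Each node discards packets as it wishes and keeps at most $B$. It then selects one to serve, or idles. |

Packets are never copied or combined. A packet is offered with probability $\gamma=1-(1-p)^N$, and
$$\max(N,1/p)\le N/\gamma\le N+1/p. \tag{3}$$

A discipline is *feed-forward* if the decisions of node $i$ are causal functions of the offered packets, the marks of nodes $1,\dots,i$, and independent randomness. The arrivals at node $i$ are then independent of its marks.

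Let $\Delta_n(t)$ be the AoI of source $n$ at the monitor after the events at $t$, with $\Delta_n(0)=0$. The mean AoI is
$$A=\limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_{n=1}^NE\Delta_n(t).$$
We write $A_B^*$ for its infimum over feed-forward disciplines, and call $A-L\mu$ the *excess*.

Let $Y_n(u)$ be the first delivery instant of a source-$n$ packet generated at or after $u$. Then
$$\Delta_n(t)=\#\{1\le u\le t:Y_n(u)>t\}. \tag{4}$$

The *free walk* from $u$ enters node 1 at $u$ and leaves each node at the first mark after its arrival. Its travel time over $i$ nodes has the law of $S_i$. No packet generated at or after $u$ leaves a node before this walk does.

### 4.1 Non-Preemptive Service with a Guard Time

Choose integers $h\ge1$, $K\ge1$ and $1\le r\le N$, and a number $0<\rho\le\min(q/2,\gamma r/N)$. With $\alpha\ge q/2$ as in Lemma 2, put
$$J=KN,\qquad d=h+\frac1\rho,\qquad w=\frac1\alpha-\mu=\frac{\rho(1-q)}{q(q-\rho)},\qquad V=\frac J{\rho^2}+L.$$
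Choose an integer $R\ge Nd+Lw+\sqrt V$, and set
$$F=\lceil Jd+Lw+\mu\rceil+2R+1,\qquad c_i=\lfloor(i-1)\mu\rfloor-R.$$
The *guard discipline* works in frames. Frame $f=0,1,\dots$ starts at instant $fF$ and obeys three rules.

- **Admission.** Node 1 lists the sources in a fresh, uniformly random order. It admits nothing for $h$ instants after the start of the frame and after each admission. At other instants, it admits an offered packet with probability $\rho N/(\gamma r)$ if the source is among the first $r$ in the list. That source then moves to the end of the list. Admissions stop after $J$ packets.
- **Service.** Every node serves in FCFS order and discards arrivals that find it full. After each departure, it idles for $h$ instants.
- **Windows.** Node $i$ handles frame $f$ only during $(fF+c_i,\,(f+1)F+c_i]$. It discards packets that arrive outside their window or remain at its end. It resets its idle timer between windows.

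This discipline is feed-forward, and its frames are independent and identically distributed. For $B=1$, the service rule is NPB with a rest after each departure.

An *isolated frame* is frame 0 run without the window rule, using independent copies of the randomness outside its windows. It agrees with the actual frame whenever it stays within those windows.

Let $a_1<\dots<a_J$ be its admission instants, with $a_0=0$. The gaps are independent copies of $h+\mathrm{Geo}(\rho)$. They are independent of the sequence of admitted sources.

Let $s_j(i)$ be the service times in the isolated frame, completed by independent $\mathrm{Geo}(q)$ variables for discarded packets. Set $z_j(0)=a_j$, let $z_0(i)$ be an independent walk with $\mathrm{Geo}(\alpha)$ steps, and define
$$z_j(i)=\max\{z_j(i-1),\,z_{j-1}(i)+h\}+s_j(i). \tag{5}$$
By induction, packet $j$ leaves node $i$ by $z_j(i)$ unless it is discarded.

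The shifted times $z_j(i)-jh$ describe an ordinary FCFS tandem with unlimited buffers, in which node $i$ is blocked until $z_0(i)$. We call it the *reference tandem*. Applying Lemma 2 packet by packet and node by node gives, for each $j$,
$$z_j(i)-z_j(i-1),\quad 1\le i\le L,\quad\text{are independent }\mathrm{Geo}(\alpha). \tag{6}$$

**Lemma 3.** *In an isolated frame, each node discards at most $J(1-\alpha)^{Bh}/\alpha$ admitted packets in expectation.*

*Proof.* We construct a different coupling with the reference tandem, one node at a time. We maintain a strictly increasing map $\phi$ from the packets reaching real node $i$ to arrival instants at reference node $i$. We require that successive packets with real arrival instants $x<x'$ and images $\phi<\phi'$ satisfy
$$x'-x-h\ge\phi'-\phi. \tag{7}$$
This holds with equality at node 1, and it passes to subsequences.

Drive reference node $i$ by fresh marks. With the same marks and initial blocking, run an auxiliary FCFS queue whose arrivals are the images of the packets accepted by the real node. Give each accepted packet its auxiliary service time.

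Acceptance depends only on the arrivals and on earlier service times, so this construction can be carried out packet by packet. Each service time is read from marks that the auxiliary queue has not yet examined. The real node therefore has the correct law.

The auxiliary queue has a subset of the reference arrivals, so it is never longer than the reference queue. Its departure instants are thus reference departure instants. Each of its sojourn times is at most that of the reference packet arriving at the same instant.

The real node obeys (2) after $h$ is subtracted from its arrival and departure gaps. By (7) and induction, its sojourn times are at most the auxiliary ones. Its departure gaps, less $h$, are at least the auxiliary ones. The auxiliary departures therefore define $\phi$ at node $i+1$.

Finally, charge each discarded packet to the oldest packet then in the node. Arrivals are more than $h$ apart, so that packet has been present for more than $Bh$ instants. A packet with sojourn time $\tau$ is thus charged at most $(\tau-Bh)^+$ times. Summing over the $J$ reference packets and using (6) proves the lemma. ∎

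**Theorem 1.** *Suppose that*
$$\delta:=\frac{17V}{q^2R^2}+\frac{KL(1-\alpha)^{Bh}}{\alpha}\le\frac18 .$$
*Then the guard discipline satisfies*
$$A-L\mu\le\Big(1+\frac1K\Big)\Big(1+\frac1N+\frac{r^2}{N^2}\Big)\frac{Nd}2+\Big(1+\frac1N\Big)Lw+C\Big(\sqrt L+\frac{R^2}F+Re^{-K}+\delta F\Big).$$

*Proof.* Fix a source $n$. Call the isolated frame *good* if it stays within its windows and discards no admitted source-$n$ packet.

An early arrival forces the free walk from 0 to fall at least $R$ below its mean. By Kolmogorov's inequality, this has probability at most $\sigma^2L/R^2$. A late departure forces $z_J(i)>Ez_J(i)+R$ for some $i$. By (6) and the inequalities of Chebyshev and Kolmogorov, this has probability at most $4(J/\rho^2+L/\alpha^2)/R^2$. Lemma 3 and symmetry among the sources now show that the frame is good with probability at least $1-\delta$.

Let $j_1<\dots<j_m$ index the source-$n$ admissions, with $j_0=0$. By symmetry, $Em=K$. Define
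$$n_l=j_l-j_{l-1},\quad X_l=a_{j_l}-a_{j_{l-1}},\quad X=(F-a_{j_m})^+,$$
$$T_j=(z_j(L)-a_j-L\mu)^+,\quad Z=(Y_n(F)-F-L\mu)^+.$$
The variable $Z$ depends only on later frames, so it is independent of the isolated frame. Splitting $(0,F]$ at the source-$n$ admissions gives
$$\sum_{u=1}^F(Y_n(u)-u-L\mu)\le\sum_{l=1}^m\Big(\frac{X_l^2}2+X_lT_{j_l}\Big)+\frac{X^2}2+XZ+F(F+Z)\mathbf 1_{\{\text{not good}\}}. \tag{8}$$
By (4), periodicity and symmetry, $A-L\mu$ is at most the expectation of the right side divided by $F$.

*The sum in (8).* Continue the sequence of admitted sources indefinitely. A source returns to the first $r$ places after $N-r$ admissions, and then wins each admission with probability $1/r$. The $n_l$ are therefore independent, with law $N-r+\mathrm{Geo}(1/r)$ for $l\ge2$, while $n_1$ is stochastically smaller.

Given this sequence, the second moment of $X_l$ is at most $d^2n_l(n_l+1)$. Wald's identity at the stopping time $m+1$ yields
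$$E\sum_{l\le m}X_l^2\le(K+1)(N^2+N+r^2)d^2.$$
By (6), $\|T_j\|_2\le Lw+\sqrt L/\alpha$. Conditional Cauchy–Schwarz and $\sum_{l\le m}n_l\le J$ give
$$E\sum_{l\le m}X_lT_{j_l}\le d(J+K)(Lw+\sqrt L/\alpha).$$

*The remaining terms.* A given run of $N-r+x$ admissions misses source $n$ with probability at most $(1-1/r)^x$. Hence $\|a_J-a_{j_m}\|_2\le CNd$. Also $\|F-a_J\|_2\le CR$, so $\|X\|_2\le CR$.

The same estimate shows that a frame admits no source-$n$ packet with probability at most $e^{-K}$. Each frame thus delivers one with probability at least $1-e^{-1}-1/8>1/2$. Since frame $f$ finishes by $(f+1)F+L\mu$, we have $EZ\le2F$.

We refine this bound by using the first source-$n$ packet of frame 1 when it exists and that frame is good. Otherwise we use later frames. This gives
$$EZ\le Nd+Lw+\sqrt L/\alpha+3F(\delta+e^{-K}).$$
Substituting these estimates in (8) and using $F\ge\max(KNd,R)$ completes the proof. ∎

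For finite $B$, define
$$\Psi_B=\sigma\sqrt{2NL}+\frac{N\ln L}{2B\kappa}.$$

**Corollary 1.**

(a) *For all $N,L,B,p$, we have $A_B^*-L\mu\le C(\sqrt{NL}+N+N\ln L/B+1/p)$.*

(b) *If $B$ is fixed and finite, $N,L\to\infty$ and $1/p=o(\Psi_B)$, then $A_B^*-L\mu\le(1+o(1))\Psi_B$.*

*Proof.* (a) Take $K=1$, $r=N$ and $\rho=\min(q/2,\gamma,\sqrt{N/L})$. Put
$$h=\max\Big\{1,\Big\lceil\frac{2\ln(32L/q)}{qB}\Big\rceil\Big\},\qquad R=\Big\lceil\frac{17}q(Nd+Lw+\sqrt V)\Big\rceil.$$
Each term of $\delta$ is at most $1/16$, and $F\le CR$. Theorem 1 bounds the excess by $C(Nh+N/\rho+L\rho+\sqrt L)$. Now apply (3).

(b) By (3), $\eta=(N/(\gamma\Psi_B))^{1/3}$ tends to zero. Fix $K$ and $\varepsilon\in(0,1)$, and take
$$r=\lceil\eta N\rceil,\qquad \rho=\min\Big\{\frac1\sigma\sqrt{\frac N{2L}},\,\eta\gamma\Big\},\qquad h=\Big\lceil\frac{(1+\varepsilon)\ln L}{B\kappa}\Big\rceil,$$
with $R=\lceil Nd+Lw+\sqrt V\rceil$. Then $r/N\to0$, $\alpha\to q$ and $w\sim\sigma^2\rho$. Since $N/(\eta\gamma)=\eta^2\Psi_B$,
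$$Nd/2+Lw\le(1+\varepsilon+o(1))\Psi_B.$$
Moreover, $Nd\ge\Psi_B$ and $V=o(\Psi_B^2)$. It follows that $\delta\to0$, that $R\le C\Psi_B$ eventually, and that $K\Psi_B\le F\le CK\Psi_B$ eventually. Theorem 1 gives
$$\limsup\frac{A_B^*-L\mu}{\Psi_B}\le(1+1/K)(1+\varepsilon)+C/K.$$
Let $K\to\infty$ and $\varepsilon\to0$. ∎

### 4.2 Lines with an Arbitrary Buffer Size

Let $D(u,t)$ count the packets generated at or after $u$ and delivered by $t$. Put
$$H(u,t)=E\big(1-D(u,t)/N\big)^+,\qquad \bar H_T(x)=\frac1T\sum_{u=1}^TH(u,u+x).$$
At least $N-D(u,t)$ sources have $Y_n(u)>t$. By (4), every discipline and every fixed integer $X\ge0$ satisfy
$$A\ge\limsup_T\sum_{x=0}^X\bar H_T(x). \tag{9}$$

Let $\ell=\lceil L\mu\rceil$. The free walk gives $H(u,u+x)\ge P(S_L>x)$. Also $E\min(S_L,\ell)\ge L\mu-\sigma\sqrt L$. Therefore
$$A-L\mu\ge-\sigma\sqrt L+\limsup_T\sum_{x=0}^X\bar H_T(\ell+x). \tag{10}$$

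Two constraints limit $D$. The first comes from the service times and holds for general disciplines.

**Lemma 4.** *Fix $i_0,t_0,k,m$ and an integer $h\ge0$. There is a function $\Gamma$ of the marks, with the law of $G(k,m)$, that has the following property. Suppose $k$ packets enter node $i_0+1$ at or after $t_0$ and cross nodes $i_0+1,\dots,i_0+m$. Suppose also that their departures from each of these nodes are more than $h$ apart. Then the last departure from node $i_0+m$ is at or after $t_0+(k-1)h+\Gamma$.*

*Proof.* Put $e_j(i_0)=t_0$ and $e_0(i)=-\infty$. Let $e_j(i)$ be the first mark of node $i$ after $\max\{e_j(i-1),e_{j-1}(i)+h\}$. By induction, the $j$th departure of these packets from node $i$ is at or after $e_j(i)$.

The successive waits for marks are independent $\mathrm{Geo}(q)$ variables. The array $e_j(i)-t_0-(j-1)h$ therefore follows the recursion of $G$. Take $\Gamma=e_k(i_0+m)-t_0-(k-1)h$. ∎

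The spacing condition always holds for $h=0$. Since $(1-D/N)^+=N^{-1}\sum_{k=1}^N\mathbf 1_{\{D<k\}}$, inequality (9) gives
$$A\ge\frac1N\sum_{k=1}^NEG(k,L). \tag{11}$$
Also, $k$ deliveries cannot be completed before the free walk from the $k$th offer at or after $u$ ends. That offer has mean instant $u-1+k/\gamma$. The same argument gives
$$A-L\mu\ge\frac{N+1}{2\gamma}-1\ge\frac N{4\gamma}\qquad(N\ge2). \tag{12}$$

To describe the second constraint, we first locate the packets counted by $D(u,u+\ell+x)$. Define a backward walk by $b_L=u+\ell+x$ and
$$b_{i-1}=(\text{the last mark of node }i\text{ at or before }b_i)-1,$$
extending the marks to negative instants if needed. Its steps are independent $\mathrm{Geo}(q)$ variables.

Every counted packet enters node $i+1$ no earlier than the free walk from $u$ and no later than $b_i$. Fix $y>0$ and put $W=x+2y+1$. By Kolmogorov's inequality, the following event has probability at least $1-2\sigma^2L/y^2$:

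> **(C)** The counted packets are generated in $[u,u+W]$. At each node, their arrivals lie in an interval of length $W$.

Consider all packets offered during $[u,u+W]$, and fix an integer $g\ge1$. A *burst* is a pair $(i,t)$ such that one of them reaches node $i$ at $t$, and at least $B$ more reach it during $(t,t+g]$.

**Lemma 5.** *Under every feed-forward discipline, the following statements hold.*

(a) *The expected number of bursts is at most $(g+1)(W+1)e^{\kappa g}$.*

(b) *Let $\theta=k\ln L/(B\kappa)$. Suppose $L\to\infty$, $B=o(k)$ and $\sqrt L=o(\theta)$. For each $\varepsilon\in(0,1)$,*
$$P\big(D(u,u+\ell+\lfloor(1-\varepsilon)\theta\rfloor)\ge k\big)\to0,$$
*uniformly in $u$, $N$, $p$ and the discipline.*

*Proof.* (a) Whether $(i,t)$ is a burst is independent of the marks of node $i$. With probability $e^{-\kappa g}$, that node has no mark in $(t,t+g]$. It must then discard one of the packets of the burst during $[t,t+g]$. At most $W+1$ of the packets under consideration can be discarded, and each discard accounts for at most $g+1$ bursts.

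(b) Take $x=\lfloor(1-\varepsilon)\theta\rfloor$, $y=\varepsilon\theta/4$ and $g=\lfloor(1-\varepsilon/4)\ln L/\kappa\rfloor$. Then (C) has probability tending to one.

Suppose that (C) holds and $k$ packets are counted. Their arrival instants $t_1<\dots<t_k$ at any node satisfy $\sum_{j\le k-B}(t_{j+B}-t_j)\le BW$. Each node therefore has at least $k-B-BW/g$ bursts, which is eventually at least $\varepsilon k/8$. By (a) and Markov's inequality, the probability of this is at most
$$\frac{8(g+1)(W+1)e^{\kappa g}}{\varepsilon kL}=O\big(L^{-\varepsilon/4}\ln^2L\big).\qquad∎$$

**Theorem 2.** *For all $N\ge2$, $L\ge1$, $B\in\{1,2,\dots,\infty\}$ and $p\in(0,1]$,*
$$c\le\frac{A_B^*-L/q}{\sqrt{NL}+N+N\ln L/B+1/p}\le C,$$
*where $c$ and $C$ depend only on $q$.*

*Proof.* The upper bound is Corollary 1(a). By (3) and (12), the excess is at least $c(N+1/p)$. This is at least $c\sqrt{NL}$ when $N>L$. For $N\le L$, the bound $c\sqrt{NL}$ follows from (11) and Lemma 1(a).

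It remains to obtain the term $N\ln L/B$ when it exceeds $\sqrt{NL}+N$ by a sufficiently large constant factor. Along any sequence on which this factor diverges, the hypotheses of Lemma 5(b) hold with $k=\lceil N/2\rceil$. Indeed, $\ln L/B\to\infty$ and $N\ln^2L/(LB^2)\to\infty$.

Once the factor is large, we therefore have $P(D(u,u+\ell+x)\ge k)\le1/2$ for all $u$ and all $0\le x\le\theta/2$. Since $1-k/N\ge1/3$, it follows that $H(u,u+\ell+x)\ge1/6$ for these $x$. By (10), the excess is at least $\theta/12-\sigma\sqrt L\ge cN\ln L/B$. ∎

### 4.3 Bufferless Lines

For $B=1$, packets cannot overtake each other, because a node cannot keep two of them. We use this fact twice. First, we show that the constraints of Lemmas 4 and 5 add.

**Lemma 6.** *Let $B=1$, let $k,L\to\infty$, and put $\psi=2\sigma\sqrt{kL}+k\ln L/\kappa$. For each $\varepsilon\in(0,1)$,*
$$P\big(D(u,u+\ell+\lfloor(1-\varepsilon)\psi\rfloor)\ge k\big)\to0,$$
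*uniformly in $u$, $N$, $p$ and the feed-forward discipline.*

*Proof.* By passing to subsequences, we may assume that $k\ln^2L/L$ has a limit in $[0,\infty]$. If the limit is zero, then $\psi\sim2\sigma\sqrt{kL}$, and we apply Lemma 4 with $h=0$ and Lemma 1(b). If it is infinite, then $\psi\sim k\ln L/\kappa$, and we apply Lemma 5(b).

Suppose the limit is positive and finite, so that $\psi=\Theta(L/\ln L)$. Put $\eta=\varepsilon/4$ and
$$h=\Big\lfloor\frac{(1-\eta)\ln L}\kappa\Big\rfloor,\quad k'=\lceil\ln^2L\rceil,\quad M=\Big\lfloor\frac k{k'}\Big\rfloor,\quad m=\Big\lfloor\frac{L-1}M\Big\rfloor.$$
Then $M=\Theta(L/\ln^4L)$ and $m=\Theta(\ln^4L)$. The following three events have probability tending to one.

1. Event (C) holds with $y=\psi$.
2. With $g=h$, there are at most $L^{2-\eta/2}$ bursts. This follows from Lemma 5(a) and Markov's inequality.
3. For all $0\le i_0\le L-m$ and $t_0\in[u,u+\ell+\psi]$, the variable $\Gamma$ of Lemma 4 is at least $m\mu+(2-\eta)\sigma\sqrt{k'm}$ for $k'$ packets, and at least $m\mu-\sigma\sqrt{k'm}$ for one packet.

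For the third event, Lemma 1(b) and (1) make each failure probability exponentially small in $\ln^2L$. There are only $O(L^2)$ pairs $(i_0,t_0)$.

Assume that all three events hold and that $k$ packets are counted. Number these packets in order of generation. Divide the first $Mk'$ into $M$ consecutive groups of size $k'$. Divide the first $Mm$ nodes into $M$ consecutive sections of length $m$.

Call a pair $(a,b)$ *bad* if two packets of group $a$ leave some node of section $b$ at most $h$ apart. Each bad pair produces a distinct burst at the following node. There are thus $o(M^2)$ bad pairs.

The diagonals $\{(b+e,b):1\le b\le M-e\}$, for integers $0\le e<\eta M$, are disjoint. We choose one that contains only $o(M)$ bad pairs. Put $t_0=u$, and for $1\le b\le M$ let $t_b$ be the instant at which the last packet of group $\min(b+e,M)$ leaves section $b$.

Suppose that $b\le M-e$ and $(b+e,b)$ is not bad. Order preservation implies that the entire group enters section $b$ at or after $t_{b-1}$. By Lemma 4 and event 3,
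$$t_b-t_{b-1}\ge m\mu+(2-\eta)\sigma\sqrt{k'm}+(k'-1)h.$$
There are at most $(\eta+o(1))M$ other values of $b$. For these, the one-packet bound gives $t_b-t_{b-1}\ge m\mu-\sigma\sqrt{k'm}$.

We have $Mm=L-o(\psi)$ and $Mk'\sim k$. Summing over $b$ therefore gives
$$t_M-u\ge L\mu+\big((1-\eta)^2-\eta/2-o(1)\big)\psi.$$
For large $L$, this contradicts $t_M\le u+\ell+(1-4\eta)\psi$. ∎

The second use of order preservation converts Lemma 6, at the single value $k=\lfloor N/2\rfloor$, into a sharp bound on the mean age.

**Theorem 3.** *Fix $q\in(0,1)$. If $N,L\to\infty$ and $1/p=o(\sqrt{NL}+N\ln L)$, then*
$$A_1^*=\frac Lq+(1+o(1))\left(\frac{\sqrt{2(1-q)NL}}q+\frac{N\ln L}{2\ln\frac1{1-q}}\right).$$

*Proof.* The expression in parentheses is $\Psi_1$, and the upper bound is Corollary 1(b).

For the lower bound, take $k=\lfloor N/2\rfloor$ in Lemma 6, so that $\psi\sim\Psi_1$. Put $x_0=\lfloor(1-\varepsilon)\psi\rfloor$ and $t=u+\ell+x_0$. For $1\le z\le x_0$, consider
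$$D_{\rm in}=D(u+z,t),\qquad D_{\rm out}=D(u,t+z).$$
If $D_{\rm in}>0$, no packet generated before $u+z$ is delivered after $t$, since it would have been overtaken. Inclusion–exclusion then gives
$$D_{\rm in}+D_{\rm out}=D(u,t)+D(u+z,t+z).$$
By Lemma 6, the right side is at most $N$ with probability $1-o(1)$, uniformly in $u$, $z$ and the discipline. On that event,
$$(1-D_{\rm in}/N)^++(1-D_{\rm out}/N)^+\ge1.$$
This inequality also holds when $D_{\rm in}=0$. Hence
$$H(u+z,t)+H(u,t+z)\ge1-o(1).$$
The two intervals have lengths $\ell+x_0-z$ and $\ell+x_0+z$. Average over $u$, sum over $z$, and apply (10) with $X=2x_0$. We obtain
$$A-L\mu\ge(1-o(1))x_0-\sigma\sqrt L.$$
Since $\sqrt L=o(\Psi_1)$ and $\varepsilon$ is arbitrary, the theorem follows. ∎

### 4.4 The Value of Buffers, Backpressure and Idling

**Theorem 4.** *Fix $q\in(0,1)$.*

(a) *If $N,L\to\infty$ and $N=o(L/\ln^2L)$, every general discipline, with any buffer size, has excess at least $(2\sqrt2/3-o(1))\Psi_1$.*

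(b) *If $B$ is fixed and finite, $L\to\infty$, $N\ln^2L/L\to\infty$ and $1/p=o(N\ln L)$, then*
$$A_B^*-L\mu\sim\frac{N\ln L}{2B\kappa}.$$

(c) *For $B=1$ and all $N\ge2$, $L$ and $p$, every non-idling discipline has excess at least $cN\sqrt L$.*

*Proof.* (a) Comparison with one row gives $E(G(k,L)-L\mu)^-\le\sigma\sqrt L$. By (11) and Lemma 1(b), the excess is at least
$$(2-o(1))\,\frac{\sigma\sqrt L}N\sum_{k=1}^N\sqrt k=\Big(\frac43-o(1)\Big)\sigma\sqrt{NL}.$$
In this regime, $\Psi_1\sim\sigma\sqrt{2NL}$.

(b) The upper bound is Corollary 1(b). For the lower bound, fix an integer $M$ and apply Lemma 5(b) with $k=\lceil jN/M\rceil$ for $1\le j\le M$. It gives
$$H(u,u+\ell+x)\ge1-\frac jM-o(1)\qquad\text{for }0\le x\le(1-\varepsilon)\frac{jN\ln L}{MB\kappa}.$$
By (10), the excess is at least $((1-\varepsilon)(1-1/M)-o(1))N\ln L/(2B\kappa)$. Let $M\to\infty$ and $\varepsilon\to0$.

(c) Every delivered packet follows the free walk from its generation instant. Distinct delivered packets have distinct endpoints.

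Consider the free walks from two adjacent instants. Until they merge, their gap can be coupled with a symmetric random walk whose steps are differences of independent $\mathrm{Geo}(q)$ variables. To avoid merging, this walk must remain at or above its starting value for $L$ steps. That has probability at most $C/\sqrt L$ [17, Ch. XII].

Free walks preserve order, so those starting in $[u,u+W]$ have at most $1+CW/\sqrt L$ distinct endpoints in expectation. Take $x=y=\lfloor c_0N\sqrt L\rfloor$ in (C). Then
$$P\big(D(u,u+\ell+x)\ge N/2\big)\le\frac{2\sigma^2L}{x^2}+\frac2N\Big(1+\frac{C(3x+1)}{\sqrt L}\Big).$$
This is at most $1/2$ when $c_0$ is small and $N$ exceeds a constant. By (10), the excess is then at least $x/4-\sigma\sqrt L$, which proves the claim for large $N$. For bounded $N$, it follows from (11), (12) and Lemma 1(a). ∎

## 5 Numerical Results

Table 2 evaluates the leading terms of Theorem 3 for the three service parameters used in [1]. The entries are values of the asymptotic formula. We have not bounded its error at these sizes.

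**Table 2.** Leading terms for $L=10^4$ and $N=100$.

| $q$ | Transit time $L\mu$ | Guard time $\ln L/\kappa$ | $\sigma\sqrt{2NL}$ | $N\ln L/(2\kappa)$ |
|---|---|---|---|---|
| 0.05 | 200000 | 180 | 27568 | 8978 |
| 0.1 | 100000 | 87 | 13416 | 4371 |
| 0.25 | 40000 | 32 | 4899 | 1601 |

The two terms of the excess are equal at $N=8\sigma^2\kappa^2L/\ln^2L$, which is about 940 in all three rows. In the setting of Theorem 3, Theorem 4 describes the two sides of this threshold.

- Far below it, buffers and backpressure can reduce the optimal bufferless excess by a fraction of at most $1-2\sqrt2/3\approx5.7\%$.
- Far above it, one waiting room halves the optimal feed-forward excess.

## 6 Conclusions

For identical Bernoulli sources on a line of identical geometric servers, we determined the order of the minimum excess age over all feed-forward disciplines. The result is uniform in the number of sources $N\ge2$, the number of hops, the buffer size and the sampling rate.

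For bufferless servers with many sources, many hops and sufficiently frequent sampling, we obtained the exact asymptotic optimum. It is attained by non-preemptive service with a guard time and admission control. PB and NPB miss its excess by an unbounded factor.

The exact constant for $B\ge2$ and $N=O(L/\ln^2L)$ is not determined here. Unequal sources and non-geometric service times are also outside these results.

## References

[1] N. Akar and O. Doğan, "Discrete-time queueing model of age of information with multiple information sources," arXiv:2007.11650, 2020.

[2] S. Kaul, R. Yates and M. Gruteser, "Real-time status: How often should one update?" *IEEE INFOCOM*, 2012.

[3] R. D. Yates and S. K. Kaul, "The age of information: Real-time status updating by multiple sources," *IEEE Trans. Inf. Theory*, 2019.

[4] I. Kadota and E. Modiano, "Minimizing the age of information in wireless networks with stochastic arrivals," *ACM MobiHoc*, 2019.

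[5] R. D. Yates, "Age of information in a network of preemptive servers," arXiv:1803.07993, 2018.

[6] A. M. Bedewy, Y. Sun and N. B. Shroff, "The age of information in multihop networks," *IEEE/ACM Trans. Netw.*, 2019.

[7] A. Sinha, S. Singhvi, P. D. Mankar and H. S. Dhillon, "Peak age of information under tandem of queues," arXiv:2405.02705, 2024.

[8] I. Koukoutsidis, "Age of information in an overtake-free network of quasi-reversible queues," arXiv:2005.13788, 2020.

[9] P. Momčilović and M. S. Squillante, "Linear loss networks," *Queueing Systems*, 2011.

[10] B. N. Vellambi, N. Torabkhani and F. Fekri, "Throughput and latency in finite-buffer line networks," arXiv:1012.2628, 2010.

[11] U. Niesen, C. Fragouli and D. Tuninetti, "On the capacity of line networks," *IEEE Trans. Inf. Theory*, 2007.

[12] H. Zhang and D. Ferrari, "Rate-controlled service disciplines," *J. High Speed Networks*, 1994.

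[13] P. W. Glynn and W. Whitt, "Departures from many queues in series," *Ann. Appl. Probab.*, 1991.

[14] Yu. Baryshnikov, "GUEs and queues," *Probab. Theory Related Fields*, 2001.

[15] J. Hsu and P. J. Burke, "Behavior of tandem buffers with geometric input and Markovian output," *IEEE Trans. Commun.*, 1976.

[16] M. Balázs, E. Cator and T. Seppäläinen, "Cube root fluctuations for the corner growth model associated to the exclusion process," *Electron. J. Probab.*, 2006.

[17] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed., Wiley, 1971.
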